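\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\oS}{\overline{S}}

\title{Optimal Convergence Rates for Geometric Scattering\\ at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric scattering transform represents a signal on a manifold by an infinite tree of coefficients, computed by alternating diffusion wavelets with a pointwise nonlinearity. Chew et al.\ showed that a single coefficient can be approximated from $N$ uniform samples of a $d$-dimensional manifold. Their bound decays no faster than $N^{-2/(d+6)}$, contains a spectral truncation error, and grows exponentially with the depth and with the scale parameter. They left open whether their rate is optimal.

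We find the optimal rate, jointly in the sample size and the depth. For signals in the unit ball of $\bL^q$, $2\le q\le\infty$, the minimax error in estimating all coefficients of order at most $m$, measured in $\ell^2$, is of order $\min\{m,N\}^{1/q}N^{-1/2}$. This holds for $1\le m\le\infty$, in every dimension, and uniformly in the scale parameter. It is attained by an explicit graph construction on an unknown smooth manifold with an unknown smooth sampling density. In particular, the entire infinite-depth transform of a bounded signal can be recovered at the rate $N^{-1/2}$. The proof rests on an energy estimate and a stability theorem for scattering on measure spaces. These also remove the dependence on depth and scale from the guarantees for the original algorithm.
\end{abstract}

\section{Introduction}

A deep network builds its features by applying linear filters and nonlinearities in turn. When the domain of the input is known only through samples, the filters must be estimated, and each layer passes its error on to the next. It is therefore natural to ask how many samples are needed to compute the features of a given depth.

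The scattering transform of Mallat \cite{Mallat} is a model in which this question can be made precise. Its filters are fixed wavelets, and versions of it exist on graphs \cite{Gama,Gao,Zou} and on compact manifolds \cite{Perlmutter}. Chew, Hirn, Krishnaswamy, Needell, Perlmutter, Steach, Viswanath and Wu \cite{Chew} placed these constructions in a common framework and proved a convergence rate for the manifold transform computed from a point cloud. They draw $N$ uniform samples from a $d$-dimensional manifold whose first $\kappa+2$ Laplace--Beltrami eigenvalues $\lambda_0,\dots,\lambda_{\kappa+1}$ are simple, and they build wavelets from $\kappa+1$ eigenpairs of a graph Laplacian. For a continuous signal $f$ with samples $\rho f$, and one path $p$ of length $m$ with scales at most $J$, their Theorem 14 gives
\begin{equation}\label{eq:old}
\begin{split}
|\oS_N[p]\rho f-\oS[p]f|\le C^m2^J\Big[&\Big(C_\kappa\frac{\sqrt{\log N}}{N^{2/(d+6)}}+e^{-\lambda_{\kappa+1}/2}\Big)\|f\|_2\\
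&+C_\kappa\Big(\frac{\log N}{N}\Big)^{1/4}\|f\|_\infty\Big]
\end{split}
\end{equation}
with probability $1-O(N^{-9})$. Their Theorem 13 is the analogous statement for windowed coefficients. The bound \eqref{eq:old} is informative only for depths $m=O(\log N)$, and it cannot be summed over all paths. The conclusion of \cite{Chew} leaves open whether the rate is optimal and whether the sampling assumptions can be relaxed.

\subsection{Contributions and Main Results}

Let $\cE_m(f)$ be the $\ell^2$ error over all windowed and non-windowed coefficients of order at most $m$, maximized over $J$ (see \eqref{eq:err}). Our main result, Theorem \ref{thm:main}, gives a graph scattering transform for which
\begin{equation}\label{eq:new}
\big(\E\,\cE_m(f)^2\big)^{1/2}\le C\,\frac{\min\{m,N\}^{1/q}}{\sqrt N}\,\|f\|_q,
\qquad 1\le m\le\infty,\quad 2\le q\le\infty .
\end{equation}
The constant depends only on the manifold and the sampling density, which may be any smooth positive density. There is no truncation error, the spectrum need not be simple, and $f$ need not be continuous. Theorem \ref{thm:lower} shows that, for the modulus nonlinearity, no estimator improves on \eqref{eq:new} by more than a constant factor for any $m$, $N$ and $q$, even if the manifold is known. Thus depth costs nothing for bounded signals, while for square-integrable signals it costs exactly a factor $\sqrt m$ until $m$ reaches $N$.

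The dependence on depth is settled separately from the choice of graph. Theorem \ref{thm:transfer} converts an operator-norm bound for one diffusion step into a bound of the same order for the whole transform of a bounded signal. For the algorithm of \cite{Chew}, under the hypotheses of \eqref{eq:old} and with the same probability, it yields (Corollary \ref{cor:spectral})
\begin{equation}\label{eq:same}
\cE_\infty(f)\le\Big(C_\kappa\frac{\sqrt{\log N}}{N^{2/(d+6)}}+Ce^{-\lambda_{\kappa+1}/2}\Big)\|f\|_\infty .
\end{equation}

The main difficulty is the finest wavelet $W_0=I-e^{-\cL}$, where $\cL$ is the Laplace--Beltrami operator. It has norm one and does not smooth, so the layers are not strict contractions, and a narrow spike survives many of them. We show that each application of $W_0$ to a nonnegative signal lowers a suitable norm by an amount proportional to the mass of the signal. This makes the errors created along repeated applications of $W_0$ summable. The errors passed to the other wavelets are absorbed by the energy that leaves the network in each layer.

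\subsection{Notation and Organization}

Throughout, $\mathcal X=(X,\mathcal F,\mu)$ is a probability space with $\bL^2(\mathcal X)$ separable. Signals are real-valued and defined everywhere. We write $\|\cdot\|_q$ for the $\bL^q(\mathcal X)$ norm, also for functions with values in a separable Hilbert space, and $\|\cdot\|_\infty$ for the supremum norm. A norm without a subscript is a Hilbert space norm or an operator norm. Sums and integrals of tensors $a\otimes b$ are given the Hilbert--Schmidt norm when we treat them as Hilbert space elements. The constants $C,c>0$ never depend on $f,m,J,q$ or $N$.

Section \ref{sec:def} defines the transforms and the error, and Section \ref{sec:prior} discusses earlier work. Sections \ref{sec:energy} and \ref{sec:stab} state the energy and stability theorems. Section \ref{sec:cloud} treats point clouds, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

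\section{Definitions}\label{sec:def}

\subsection{Diffusion Wavelets and the Scattering Transform}

Let $\cL$ be self-adjoint and positive semidefinite on $\bL^2(\mathcal X)$, and let $H^t=e^{-t\cL}$. We assume that $H^{1/4}$ has a symmetric kernel satisfying
\begin{equation}\label{eq:H}
\int_X h_{1/4}(x,y)\,d\mu(y)=1,\qquad \theta\le h_{1/4}(x,y)\le\Theta
\end{equation}
for some $0<\theta<1\le\Theta$. Until Section \ref{sec:cloud}, constants depend only on $\theta$ and $\Theta$ unless stated otherwise. Set
\[
P=H^{1/2},\qquad \Phi(x)=h_{1/4}(x,\cdot)\in\bL^2(\mathcal X).
\]
The kernel of $P$ is $h_{1/2}(x,y)=\langle\Phi(x),\Phi(y)\rangle$. The kernel of each $P^n$, $n\ge1$, also satisfies \eqref{eq:H}, and we use it to define $P^nu(x)$ at every point. In particular, $\|\Phi(x)\|^2\le\Theta$.

We use the wavelets of \cite{Chew}, which are modeled on those of \cite{CM}:
\begin{equation}\label{eq:wav}
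W_0=I-P^2,\qquad W_j=P^{2^j}-P^{2^{j+1}}\ \ (j\ge1),\qquad A_J=P^{2^{J+1}}.
\end{equation}
Let $\sigma:\mathbb R\to[0,\infty)$ be $1$-Lipschitz with $\sigma(0)=0$, for example the modulus or the rectified linear unit. A path is a finite, possibly empty, sequence $p=(j_1,\dots,j_n)$ of nonnegative integers, and $|p|=n$ is its length. The propagated signals and the windowed and non-windowed coefficients are
\begin{equation}\label{eq:scat}
U[p]f=\sigma W_{j_n}\cdots\sigma W_{j_1}f,\qquad
S_J[p]f=A_JU[p]f,\qquad \oS[p]f=|\langle U[p]f,\one\rangle|,
\end{equation}
where $U[\emptyset]f=f$. When $f$ is fixed we write $u_p=U[p]f$. We let $\mathcal P_J$ be the set of paths with entries at most $J$. Sums over paths have unrestricted entries unless $\mathcal P_J$ is indicated.

\subsection{Approximating the Scattering Transform}

\begin{definition}\label{def:model}
A \emph{model} of $\mathcal X$ consists of a probability space $\mathcal X'$, a measurable map $\iota:X'\to X$, and a self-adjoint operator $P'$ on $\bL^2(\mathcal X')$ with $0\le P'\le I$ and $P'\one=\one$. Its evaluation operator and its defect are
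\[
\rho u=u\circ\iota,\qquad \cD=P'\rho-\rho P .
\]
\end{definition}

The operator $P'$ need not preserve positivity or have a spectral gap. Replacing $P$ by $P'$ in \eqref{eq:wav} and \eqref{eq:scat} defines $W_j'$, $U'$, $S_J'$ and $\oS'$. For $1\le m\le\infty$, the error of the model up to depth $m$ is given by
\begin{equation}\label{eq:err}
\cE_m(f)^2=\sup_{J\ge0}\sum_{p\in\mathcal P_J,\,|p|\le m}
\Big(\|S_J'[p]\rho f-\rho S_J[p]f\|^2+|\oS'[p]\rho f-\oS[p]f|^2\Big).
\end{equation}

\section{Examples and Relationship to Prior Work}\label{sec:prior}

Condition \eqref{eq:H} holds for the Laplace--Beltrami operator on a compact connected manifold with normalized volume measure, because the heat kernel is continuous and positive. It also holds with Neumann conditions on a smooth boundary, for smoothly weighted Laplacians, and for the unnormalized Laplacian of a finite connected graph.

\subsection{Convergence from Point Clouds}

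The bound \eqref{eq:old} is derived from the eigenpair estimates of Cheng and Wu \cite{CW22}. The same strategy was later applied to more general manifold networks \cite{CNP,Johnson}. For the heat semigroup itself, Cheng and Wu \cite{CW26} recently obtained the rate $N^{-2/(d+6)}$, up to logarithms, in the supremum norm. Their result allows bounded signals and nonuniform densities and uses no eigenvectors. Garc\'ia Trillos, Li and Venkatraman \cite{GLV} proved the rate $N^{-2/(d+4)}$, up to logarithms, for eigenpairs of graph Laplacians. They also proved a matching lower bound. It concerns eigenpairs of weighted Laplacians, in a Sobolev norm, over $C^2$ densities, so it does not conflict with \eqref{eq:new}. Parametric rates for eigenvalues on a known manifold appear in \cite{CD}, and fluctuations of graph spectra are studied in \cite{BP}. To our knowledge, no earlier result gives a rate for the infinite-depth manifold scattering transform or identifies the optimal dependence on depth.

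Several of our tools are borrowed. The use of the heat kernel as a feature map follows Wahl \cite{Wahl}. Density normalization is due to Coifman and Lafon \cite{CL}, and Delyon and Portier \cite{DP} showed that inverse density estimates give quadrature rules that are faster than Monte Carlo on smooth functions. We remove bias by Richardson extrapolation and prove the lower bound by Le Cam's method \cite{Tsybakov}.

\subsection{Energy and Stability}

Scattering energy decays exponentially with depth on a finite graph \cite{Zou}, and more generally when there are no sets of arbitrarily small positive measure \cite{Getter}. These bounds degenerate as $N\to\infty$. In Euclidean wavelet scattering the decay can be arbitrarily slow \cite{FG}. Remark 7 of \cite{Chew} accordingly controls $\sum_p\|U[p]f\|_2^2$ only at finite depth or on graphs, and the stability bounds in Theorems 7 and 8 of that paper grow with the layer. The estimation of iterated mean subtraction and modulus from independent samples was considered by Mallat and Waldspurger \cite{MW}. A scalar case of that iteration appears in our lower bound.

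\section{Energy and Invariance}\label{sec:energy}

We begin with a refinement of the telescoping argument of \cite{Mallat}. The wavelets \eqref{eq:wav} do not form a tight frame, and the energy that leaves in each layer controls the signal after half a unit of diffusion time.

\begin{lemma}\label{lem:diss}
For $u,f,g\in\bL^2(\mathcal X)$,
\begin{gather}
\|W_0u\|^2\le\|u\|^2-\|Pu\|^2,\qquad \sum_{j\ge1}\|W_ju\|^2\le\tfrac14\|Pu\|^2,\label{eq:filters}\\
\sum_p\|P(U[p]f-U[p]g)\|^2\le\tfrac43\|f-g\|^2,\label{eq:diss}
\end{gather}
and $\sum_{|p|=n}\|U[p]f-U[p]g\|^2$ is nonincreasing in $n$. The same statements hold in every model.
\end{lemma}

\begin{proof}
Let $t\in[0,1]$. Then $(1-t)^2\le1-t$, and the numbers $t^{2^{j-1}}-t^{2^j}$, $j\ge1$, lie in $[0,1/4]$ and have sum at most $t$. The spectral theorem for $P^2$ gives \eqref{eq:filters}. Put $v_p=U[p]f-U[p]g$, and let $pj$ denote $p$ with $j$ appended. Since $\sigma$ is $1$-Lipschitz,
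$\sum_{j\ge0}\|v_{pj}\|^2\le\|v_p\|^2-\frac34\|Pv_p\|^2$.
Sum this over each layer and telescope. We used only that $0\le P\le I$.
\end{proof}

\begin{remark}
Lemma \ref{lem:diss} removes the limitation described in \cite[Remark 7]{Chew}. In the setting and notation of the invariance theorem \cite[Theorem 5]{Chew}, the operator $(I-V_\zeta)H^{2^J-1/2}$ has norm at most $2g(\lambda_1)^{2^J-1/2}$. Applying it to each $PU[p]f$ gives, at infinite depth,
\[
\|S_Jf-S_J^{(\zeta)}V_\zeta f\|_{\ell^2(\bL^2)}\le\tfrac4{\sqrt3}\,g(\lambda_1)^{2^J-1/2}\|f\|_2 .
\]
\end{remark}

Sampling errors depend on the signals $u_p$ before smoothing, so we need a second estimate. Call a path $r$ a \emph{stem} if it is empty or its last entry is nonzero. Every path can be written uniquely as $r0^k$, a stem followed by $k\ge0$ zeros. We call $\{r0^k\}_{k\ge0}$ the \emph{chain} of $r$.

\begin{theorem}\label{thm:energy}
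Let $1\le m<\infty$, $2\le q\le\infty$ and $f\in\bL^q(\mathcal X)$. For each stem $r$ with $|r|\le m$, put $\ell_r=\sum_{k=0}^{m-|r|}\|u_{r0^k}\|_1$. Then
\begin{align}
\sum_{|p|\le m}\|u_p\|_2^2+\sum_r\ell_r^2&\le Cm^{2/q}\|f\|_q^2,\label{eq:en1}\\
\sum_{|p|=m+1}\|u_p\|_2^2&\le Cm^{2/q-1}\|f\|_q^2.\label{eq:en2}
\end{align}
If $f$ is bounded, then also
\begin{equation}\label{eq:en3}
\sum_{|p|=n}\|u_p\|_\infty^2\le C\|f\|_\infty^2\qquad\text{for all }n\ge0 .
\end{equation}
\end{theorem}

In particular, $\sum_p\|U[p]f\|_2^2\le C\|f\|_\infty^2$. The proof is given in Appendix \ref{app:energy}.

\section{Stability}\label{sec:stab}

The next theorem bounds the error of a model by its defect on the true propagated signals. These signals do not depend on the model, so they remain deterministic when the model is random.

\begin{theorem}\label{thm:stab}
Consider a model for which $\|\cD Pu\|\le\gamma\|u\|_1$ for all $u\in\bL^1(\mathcal X)$. Let $1\le m<\infty$, $2\le q\le\infty$ and $f\in\bL^q(\mathcal X)$, assume that $\rho f\in\bL^2(\mathcal X')$, and set
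\[
Q_m^2=\sum_{|p|\le m}\|\cD u_p\|^2+\gamma^2m^{2/q}\|f\|_q^2 .
\]
Then
\begin{align}
\cE_m(f)^2&\le CQ_m^2,\label{eq:st1}\\
\cE_\infty(f)^2&\le C\Big(Q_m^2+\sum_{|p|=m+1}\|\rho u_p\|^2+m^{2/q-1}\|f\|_q^2\Big),\label{eq:st2}\\
\cE_\infty(f)^2&\le C\big(\|\rho f\|^2+\|f\|_2^2\big).\label{eq:st3}
\end{align}
\end{theorem}

Appendix \ref{app:stab} contains the proof. As a first consequence, we obtain a deterministic perturbation bound, which is Lipschitz at infinite depth for bounded signals.

\begin{corollary}\label{cor:det}
Suppose that $\|\rho u\|\le C_0\|u\|_2$ and $\|\cD u\|\le\eta\|u\|_2$ for all $u\in\bL^2(\mathcal X)$, where $0<\eta\le1$. Then, with $C$ depending also on $C_0$,
\[
\cE_m(f)\le C\eta\min\{m,\eta^{-2}\}^{1/q}\|f\|_q,\qquad 1\le m\le\infty,\quad 2\le q\le\infty .
\]
\end{corollary}

\begin{proof}
We may take $\gamma=\Theta\eta$, so $Q_m\le C\eta m^{1/q}\|f\|_q$ by \eqref{eq:en1}. If $m\le\eta^{-2}$, use \eqref{eq:st1}. Otherwise use \eqref{eq:st2} and \eqref{eq:en2} at depth $\lceil\eta^{-2}\rceil$.
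\end{proof}

\section{Computing the Scattering Transform from Point Clouds}\label{sec:cloud}

Let $x_0,\dots,x_{N-1}$ be i.i.d.\ points of $X$. A \emph{scheme} assigns to these points positive weights $w_i$ with sum one and a matrix $P_N$. We require that they form a model, with $X'=\{0,\dots,N-1\}$, measure $w$, $\iota(i)=x_i$ and $P'=P_N$. Thus $\rho f=(f(x_i))_i$ and $\|v\|^2=\sum_iw_iv_i^2$. In \cite{Chew} the weights are equal and the factor $N^{-1/2}$ is included in $\rho$, which is equivalent for positively homogeneous $\sigma$. We compare $P_N$ with the matrix
\[
G_{ij}=h_{1/2}(x_i,x_j)\,w_j ,
\]
and we denote the quadrature error of a Hilbert-valued function $Z$ by
\[
\cR(Z)=\sum_iw_iZ(x_i)-\int_XZ\,d\mu .
\]

\subsection{From One Diffusion Step to the Whole Transform}

\begin{definition}\label{def:mc}
The weights are of \emph{Monte Carlo type} on an event $\Omega$, with constant $C_0$, if the law of $x_0$ is at most $C_0\mu$, if $w_i\le C_0/N$ on $\Omega$, and if for every deterministic Hilbert-valued $Z$ and every $\eta\in[N^{-1/2},1]$,
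\begin{gather}
\E\big[1_\Omega\|\cR(Z)\|^2\big]\le C_0\|Z\|_2^2/N,\label{eq:mc1}\\
\Prob\Big(\Omega\cap\big\{\|\cR(Z)\|>C_0(\eta\|Z\|_2+\eta^2\|Z\|_\infty)\big\}\Big)\le C_0e^{-N\eta^2}.\label{eq:mc2}
\end{gather}
\end{definition}

We use the following inequality of Pinelis \cite{Pinelis}, in the form of \cite[Lemma 2]{SZ}. If $Y_1,\dots,Y_N$ are i.i.d.\ in a separable Hilbert space, $\|Y_1\|\le b$ and $\E\|Y_1\|^2\le v^2$, then with probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:pin}
\Big\|\frac1N\sum_iY_i-\E Y_1\Big\|\le v\sqrt{\frac{2\tau}N}+\frac{2b\tau}N .
\end{equation}
Hence equal weights with samples from $\mu$ are of Monte Carlo type on every event, with an absolute constant.

\begin{theorem}\label{thm:transfer}
Let $\eta\in[N^{-1/2},1]$. Suppose that the weights are of Monte Carlo type on $\Omega$ and that $\|P_N-G\|\le\eta$ on $\Omega$. Then the following hold with $C=C(\theta,\Theta,C_0)$.
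\begin{enumerate}
\item[(a)] For $1\le m\le\infty$, $2\le q\le\infty$ and $f\in\bL^q(\mathcal X)$,
\[
\big(\E[1_\Omega\cE_m(f)^2]\big)^{1/2}\le C\eta\min\{m,\eta^{-2}\}^{1/q}\|f\|_q .
\]
\item[(b)] For bounded $f$, $\ \Prob\big(\Omega\cap\{\cE_\infty(f)>C\eta\|f\|_\infty\}\big)\le Ce^{-N\eta^2}$.
\end{enumerate}
\end{theorem}

From now on, $X\subset\mathbb R^D$ is a smooth compact connected submanifold of dimension $d\ge1$ without boundary. We put $V=\vol(X)$ and $\mu=\vol/V$, and $\cL$ is the Laplace--Beltrami operator, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$.

The algorithm of \cite{Chew} uses samples from $\mu$, equal weights, and
\begin{equation}\label{eq:trunc}
P_N=\sum_{k=0}^\kappa e^{-\lambda_k^N/2}\,\mathbf u_k\otimes\mathbf u_k .
\end{equation}
Here $(\lambda_k^N,\mathbf u_k)$ are the orthonormal eigenpairs of a symmetric positive semidefinite graph Laplacian, with $\lambda_0^N=0$ and $\mathbf u_0=\one$.

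\begin{corollary}\label{cor:spectral}
Let $N\ge2$ and $3\sqrt{\log N/N}\le\delta\le1$. Suppose that on an event $\Omega_\delta$ there is an orthonormal eigenbasis $\{\varphi_k\}$ of $\cL$ with $|\lambda_k^N-\lambda_k|\le\delta$ and $\|\mathbf u_k-\rho\varphi_k\|\le\delta$ for all $k\le\kappa$. Then, for bounded $f$, the scheme \eqref{eq:trunc} satisfies
\[
\cE_\infty(f)\le C\big((\kappa+1)\delta+e^{-\lambda_{\kappa+1}/2}\big)\|f\|_\infty
\]
with probability at least $\Prob(\Omega_\delta)-CN^{-9}$, where $C$ depends only on $X$.
\end{corollary}

Theorem \ref{thm:transfer} and Corollary \ref{cor:spectral} are proved in Appendix \ref{app:transfer}. If $\lambda_0,\dots,\lambda_{\kappa+1}$ are simple, then the suitably scaled Gaussian graph Laplacian with bandwidth parameter $\epsilon\sim N^{-2/(d+6)}$ satisfies the hypothesis with $\delta=C_\kappa N^{-2/(d+6)}\sqrt{\log N}$ and $\Prob(\Omega_\delta)=1-O(N^{-9})$; see \cite[Theorem 5.4]{CW22} and \cite[Theorem 9 and Appendix L]{Chew}. This gives \eqref{eq:same}. Sharper eigenpair estimates, such as those of \cite{GLV}, pass to the whole transform in the same way.

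\subsection{A Scheme with the Optimal Rate}\label{sec:scheme}

Let $k_\epsilon(x,y)=(4\pi\epsilon)^{-d/2}e^{-|x-y|^2/(4\epsilon)}$, where $|\cdot|$ is the Euclidean norm. For $n\ge2$ put $c_a=(-1)^{a-1}\binom na$ and define the extrapolated kernels
\[
K_{\epsilon,n}=\sum_{a=1}^nc_ak_{a\epsilon},\qquad
\Lambda_{\epsilon,n}=\sum_{a=1}^n\frac{c_a}{a\epsilon}\,k_{a\epsilon}.
\]
We use three bandwidths. Let $s_0=d+2$, and for $i=1,2,3$ let
\[
n_i=40s_{i-1},\qquad s_i=2n_i+2d+2,\qquad \epsilon_i=N^{-1/n_i}.
\]
Then $\epsilon_i^{n_i}=1/N$ and $\epsilon_i^{-s_{i-1}}=N^{1/40}$. The scheme has four steps.

\begin{enumerate}
\item \emph{Weights.} Let $\widehat\psi(x)=\frac1N\sum_jK_{\epsilon_1,n_1}(x,x_j)$ and $\omega_j=1/(N\widehat\psi(x_j))$. If some $\widehat\psi(x_j)\le0$, take all $\omega_j=1/N$ instead. Put $w_j=\omega_j/\sum_i\omega_i$.
\item \emph{Graph Laplacian.} Let $(Bv)_i=\sum_j\Lambda_{\epsilon_2,n_2}(x_i,x_j)\,\omega_j(v_i-v_j)$. This matrix is self-adjoint for the weights $w$.
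\item \emph{Diffusion.} Let $\widehat G=e^{-|B|/2}\Gamma$, where $|B|=(B^2)^{1/2}$ and $\Gamma_{ij}=K_{\epsilon_3,n_3}(x_i,x_j)\,\omega_j$.
\item \emph{Normalization.} Let $\Pi v=\langle v,\one\rangle\one$, $\Pi^\perp=I-\Pi$ and $\chi(t)=\min\{1,\max\{0,t\}\}$. With adjoints taken for the weights $w$, set
\[
P_N=\Pi+\chi\big(\tfrac12\Pi^\perp(\widehat G+\widehat G^*)\Pi^\perp\big).
\]
\end{enumerate}

The last step ensures that Definition \ref{def:model} is always satisfied. The construction uses only the sample points and the dimension $d$.

\begin{theorem}\label{thm:main}
Let the $x_i$ be i.i.d.\ with a smooth positive density $\psi$ with respect to $\vol$. There are $C,c>0$, depending only on $X$ and $\psi$, such that the scheme above satisfies
\[
\big(\E\,\cE_m(f)^2\big)^{1/2}\le C\,\frac{\min\{m,N\}^{1/q}}{\sqrt N}\,\|f\|_q
\]
for all $N\ge1$, $1\le m\le\infty$, $2\le q\le\infty$ and $f\in\bL^q(\mathcal X)$. If $f$ is bounded and $1\le\tau\le N$, then
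\[
\cE_\infty(f)\le C\sqrt{\tau/N}\,\|f\|_\infty
\]
with probability at least $1-Ce^{-\tau}-Ce^{-cN^{1/10}}$.
\end{theorem}

The proof is given in Appendix \ref{app:main}.

\subsection{A Matching Lower Bound}

The paths $0^k$ alone force the rate of Theorem \ref{thm:main}. For $k\ge1$, let $I_k(f)$ be the range of the continuous function $S_J[0^k]f$. This is an interval containing $\oS[0^k]f$.

\begin{theorem}\label{thm:lower}
Let $\sigma$ be the modulus, and let the $x_i$ be as in Theorem \ref{thm:main}. Fix $J\ge0$, $1\le m\le\infty$ and $2\le q\le\infty$, and put $M=\min\{m,N\}$. Let $\widehat a_1,\dots,\widehat a_M$ be any measurable functions of the data $(x_i,f(x_i))_{i<N}$; they may depend on $X$ and $\psi$. Then there is a smooth $f$ with $\|f\|_q\le1$ such that, with probability at least $1/3$,
\[
\Big(\sum_{k=1}^M\operatorname{dist}\big(\widehat a_k,I_k(f)\big)^2\Big)^{1/2}\ge\frac{M^{1/q}}{200\sqrt N}.
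\]
\end{theorem}

Appendix \ref{app:lower} contains the proof. The theorem applies directly to estimators of the non-windowed coefficients. If $\widehat s_k\in\mathbb R^N$ estimates a windowed coefficient, take $\widehat a_k=\sum_iw_i\widehat s_{k,i}$ and note that $\|\widehat s_k-\rho S_J[0^k]f\|\ge\operatorname{dist}(\widehat a_k,I_k(f))$. Hence, for each of the two transforms, the minimax root-mean-square error over the unit ball of $\bL^q$ is comparable to $\min\{m,N\}^{1/q}N^{-1/2}$.

\section{Conclusion}\label{sec:conc}

We have determined, up to constants, how accurately the manifold scattering transform of an $\bL^q$ signal can be computed from $N$ samples at any depth. At infinite depth the rate is $N^{-(1/2-1/q)}$, so the transform can be estimated uniformly over the unit ball of $\bL^q$ exactly when $q>2$.

The scheme of Section \ref{sec:scheme} is designed to establish the rate. Its kernels are signed and of very high order, its constants are large, and it relies on the smoothness of the manifold and the density. We do not claim that an ordinary Gaussian graph attains $N^{-1/2}$. For such graphs, Theorem \ref{thm:transfer} reduces the problem to a linear estimate for one diffusion step. Our arguments also use that the wavelets \eqref{eq:wav} are not tight, and they do not cover the tight frame of \cite[Remark 2]{Chew}.

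\appendix

\section{The Proof of Theorem \ref{thm:energy}}\label{app:energy}

We first recall Doeblin's estimate. Put $\beta=1-\theta$ and $\bar u=\int u\,d\mu$. If $\bar v=0$, then $Pv=\int(h_{1/2}(\cdot,y)-\theta)v(y)\,d\mu(y)$, so $\|Pv\|_1\le\beta\|v\|_1$. Therefore
\begin{equation}\label{eq:doeblin}
\|P^nu-\bar u\|_1\le2\beta^n\|u\|_1,\qquad
\|P^{n+1}u-\bar u\|_\infty\le2\Theta\beta^n\|u\|_1\qquad(n\ge0).
\end{equation}
The following lemma controls a single chain.

\begin{lemma}\label{lem:chain}
Let $v$ be bounded and $v_k=U[0^k]v$. Then
\[
\sup_k\|v_k\|_\infty+\sum_{k\ge0}\|v_k\|_1\le C\|v\|_\infty,\qquad
\sum_{k\ge0}\|v_k\|_2^2\le C\|v\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Define $\Psi(u)=(\|u\|_\infty^2+\Theta^2\|u\|_2^2)^{1/2}$. Let $u\ge0$ be bounded, and put $a=\|u\|_1$ and $b=\|u\|_\infty$. Since $\theta a\le P^2u\le\Theta a$, we have $-\Theta a\le W_0u\le b-\theta a$. Also $\|Pu\|_2\ge a$. Using $|\sigma(t)|\le|t|$ and \eqref{eq:filters}, we obtain
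\[
\|\sigma W_0u\|_\infty^2\le(b-\theta a)^2+\Theta^2a^2,\qquad
\|\sigma W_0u\|_2^2\le\|u\|_2^2-a^2 .
\]
As $\theta a\le b$, it follows that $\Psi(\sigma W_0u)^2\le\Psi(u)^2-\theta ab$. Since $\Psi(u)\le2\Theta b$,
\[
\Psi(\sigma W_0u)\le\Psi(u)-\frac{\theta}{4\Theta}\|u\|_1 .
\]
Apply this to the nonnegative functions $v_1,v_2,\dots$ and telescope. Since $\|v_1\|_\infty\le2\|v\|_\infty$, we have $\Psi(v_1)\le4\Theta\|v\|_\infty$, and the first bound follows. The second follows from $\|v_k\|_2^2\le\|v_k\|_\infty\|v_k\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
By \eqref{eq:doeblin}, $\|W_ju\|_\infty\le4\Theta\beta^{2^j-1}\|u\|_1$ for $j\ge1$. If $p\ne\emptyset$, then $u_p\ge0$ and so $\|u_p\|_1\le\|Pu_p\|_2$. Every nonempty stem has the form $pj$ with $j\ge1$. Hence \eqref{eq:diss}, with $g=0$, gives
\begin{equation}\label{eq:stems}
\sum_{\text{stems }r\ne\emptyset}\|u_r\|_\infty^2\le C\sum_p\|u_p\|_1^2\le C\|f\|_2^2 .
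\end{equation}
By Lemma \ref{lem:chain}, the chains of the nonempty stems contribute at most $C\|f\|_2^2$ to the left side of \eqref{eq:en1}.

For the chain of the empty stem, let $t=m^{1/q}\|f\|_q$ and let $g$ be $f$ truncated to $[-t,t]$. If $q=\infty$, then $g=f$. If $q<\infty$ and $t>0$, then $\|f-g\|_2^2\le t^{2-q}\|f\|_q^q=t^2/m$, and the case $t=0$ is trivial. Lemmas \ref{lem:diss} and \ref{lem:chain} give
\[
\sum_{k=0}^m\|u_{0^k}\|_2^2\le Ct^2+2(m+1)\|f-g\|_2^2\le Ct^2 .
\]
For $k\ge1$, both $u_{0^k}$ and $U[0^k]g$ are nonnegative, so
\[
\|u_{0^k}\|_1\le\|U[0^k]g\|_1+\|P(u_{0^k}-U[0^k]g)\|_2 .
\]
Summing over $1\le k\le m$ and using Lemma \ref{lem:chain}, Cauchy--Schwarz and \eqref{eq:diss}, we find
\[
\ell_\emptyset\le\|f\|_1+Ct+\sqrt{4m/3}\,\|f-g\|_2\le Ct .
\]
This proves \eqref{eq:en1}. The layer energies are nonincreasing, so \eqref{eq:en2} follows. Finally, each chain meets each layer at most once, so \eqref{eq:en3} follows from \eqref{eq:stems} and Lemma \ref{lem:chain}.
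\end{proof}

\section{The Proof of Theorem \ref{thm:stab}}\label{app:stab}

Fix $J$. In this proof all paths lie in $\mathcal P_J$, so each layer is finite. Each $|u_p|$ is at most $|f|$ plus a constant, so $\rho u_p\in\bL^2(\mathcal X')$. Put
\begin{gather*}
e_p=U'[p]\rho f-\rho u_p,\qquad s_p=\|P'e_p\|,\\
a_p=\|u_p\|_1,\qquad b_p=\|\cD u_p\|,\qquad z_p=b_p+2\gamma a_p/\theta .
\end{gather*}
Then $e_\emptyset=0$, and \eqref{eq:en1} gives
\begin{equation}\label{eq:z}
\sum_{|p|\le m}z_p^2+\gamma^2\sum_r\ell_r^2\le CQ_m^2 .
\end{equation}

\emph{Step 1: The defects of the filters.} For $n\ge1$,
\[
\cD_n:=P'^n\rho-\rho P^n=\sum_{k=0}^{n-1}P'^{\,n-1-k}\cD P^k .
\]
Since $\cD\one=0$, we have $\cD P^ku=\cD P(P^{k-1}u-\bar u)$ for $k\ge1$. By \eqref{eq:doeblin}, $\|\cD P^ku_p\|\le2\gamma\beta^{k-1}a_p$, and so
\begin{equation}\label{eq:Dn}
\|\cD_nu_p\|\le\sum_{k\ge0}\|\cD P^ku_p\|\le z_p .
\end{equation}
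For $t\in[0,1]$, let $\alpha_{k,n}(t)=t^{n-1-k}$ if $n>k$, and let $\alpha_{k,n}(t)=0$ otherwise. As a sequence in $n$, this takes values in $[0,1]$ and has total variation at most $2$. Hence $\sum_{j\ge1}(\alpha_{k,2^j}-\alpha_{k,2^{j+1}})^2\le2$ on $[0,1]$. For $j\ge1$,
\[
W_j'\rho-\rho W_j=\cD_{2^j}-\cD_{2^{j+1}}=\sum_{k\ge0}(\alpha_{k,2^j}-\alpha_{k,2^{j+1}})(P')\,\cD P^k .
\]
The spectral theorem and Minkowski's inequality now give
\begin{equation}\label{eq:sq}
\Big(\sum_{j\ge1}\|(W_j'\rho-\rho W_j)u_p\|^2\Big)^{1/2}\le\sqrt2\,z_p .
\end{equation}

\emph{Step 2: The errors at the stems.} Since $\sigma$ is $1$-Lipschitz and commutes with $\rho$,
\begin{equation}\label{eq:rec}
\|e_{pj}\|\le\|W_j'e_p+(W_j'\rho-\rho W_j)u_p\|\qquad(j\ge0).
\end{equation}
By \eqref{eq:filters} and \eqref{eq:sq},
$\sum_{j\ge1}\|e_{pj}\|^2\le(s_p/2+\sqrt2z_p)^2\le s_p^2/3+8z_p^2$.
With $\Sigma=\sum_{|p|\le m}s_p^2$, this and \eqref{eq:z} yield
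\begin{equation}\label{eq:stemerr}
\sum_{\text{stems }r,\ |r|\le m+1}\|e_r\|^2\le\tfrac13\Sigma+CQ_m^2 .
\end{equation}

\emph{Step 3: The errors along a chain.} Let $T=(I-P'^2)^{1/2}$. Since $T^2+P'^2=I$, the map $(v,v')\mapsto Tv-P'v'$ is a contraction. Therefore
\[
\|W_0'e_p-P'\cD u_p\|^2\le\|Te_p\|^2+b_p^2=\|e_p\|^2-s_p^2+b_p^2 .
\]
Because $W_0'\rho-\rho W_0=-P'\cD-\cD P$, the bound \eqref{eq:rec} gives
\begin{equation}\label{eq:onestep}
\|e_{p0}\|\le\big(\|e_p\|^2-s_p^2+b_p^2\big)^{1/2}+\gamma a_p .
\end{equation}
Fix a stem $r$ with $n=m-|r|\ge0$, and for $0\le k\le n+1$ define
\[
y_k=\Big(\|e_{r0^k}\|^2+\sum_{i<k}s_{r0^i}^2+\sum_{k\le i\le n}b_{r0^i}^2\Big)^{1/2}.
\]
By \eqref{eq:onestep} and the triangle inequality in $\mathbb R^2$, we have $y_{k+1}\le y_k+\gamma a_{r0^k}$. Hence $y_{n+1}^2\le2y_0^2+2\gamma^2\ell_r^2$. Summing over the stems and using \eqref{eq:z} and \eqref{eq:stemerr}, we get
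\[
\Sigma+\sum_{|p|=m}\|e_{p0}\|^2\le\tfrac23\Sigma+CQ_m^2 .
\]
The sum $\Sigma$ is finite, so it can be absorbed. A second use of \eqref{eq:stemerr} gives
\begin{equation}\label{eq:key}
\sum_{|p|\le m}s_p^2+\sum_{|p|=m+1}\|e_p\|^2\le CQ_m^2 .
\end{equation}

\emph{Step 4: The coefficients.} With $n=2^{J+1}$, we have
$S_J'[p]\rho f-\rho S_J[p]f=P'^ne_p+\cD_nu_p$,
which has norm at most $s_p+z_p$. Next, $|\langle e_p,\one\rangle|=|\langle P'e_p,\one\rangle|\le s_p$. By \eqref{eq:doeblin} and \eqref{eq:Dn},
\[
|\langle\rho u_p,\one\rangle-\bar u_p|=\lim_{n\to\infty}|\langle\cD_nu_p,\one\rangle|\le z_p .
\]
Thus $|\oS'[p]\rho f-\oS[p]f|\le s_p+z_p$ as well, and \eqref{eq:st1} follows from \eqref{eq:z} and \eqref{eq:key}.

For the deeper layers, note that $\|S_J'[p]\rho f\|$ and $\oS'[p]\rho f$ are at most $\|P'U'[p]\rho f\|$. Similarly, $\|\rho S_J[p]f\|$ and $\oS[p]f$ are at most $\Theta\|Pu_p\|_2$. Apply \eqref{eq:diss} to the subtree below each path of length $n$. It shows that the paths with $|p|\ge n$ contribute at most
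\[
C\sum_{|p|=n}\big(\|e_p\|^2+\|\rho u_p\|^2+\|u_p\|_2^2\big)
\]
to \eqref{eq:err}. Taking $n=0$ gives \eqref{eq:st3}. Taking $n=m+1$ and using \eqref{eq:st1}, \eqref{eq:key} and \eqref{eq:en2} gives \eqref{eq:st2}. No constant depends on $J$. \qed

\section{The Proofs of Theorem \ref{thm:transfer} and Corollary \ref{cor:spectral}}\label{app:transfer}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
The $i$-th entry of $G\rho u-\rho Pu$ is $\langle\Phi(x_i),\cR(u\Phi)\rangle$. So on $\Omega$,
\[
\|\cD u\|\le\eta\|\rho u\|+\sqrt\Theta\,\|\cR(u\Phi)\| .
\]
We have $Pu(x)=\langle\Phi(x),b\rangle$, where $b=\int u\Phi\,d\mu$ satisfies $\|b\|\le\sqrt\Theta\|u\|_1$. Hence $\cR((Pu)\Phi)=\cR(\Phi\otimes\Phi)b$, and Theorem \ref{thm:stab} applies on $\Omega$ with
\[
\gamma=\Theta\big(\eta+\|\cR(\Phi\otimes\Phi)\|\big).
\]
For finite $m$, define the deterministic functions
\[
Z=(u_p\Phi)_{|p|\le m},\qquad F=\sum_{|p|\le m}u_p^2,\qquad F'=\sum_{|p|=m+1}u_p^2 .
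\]
Here $Z$ takes values in $\ell^2(\bL^2(\mathcal X))$ and $\|Z(x)\|^2\le\Theta F(x)$. On $\Omega$,
\begin{equation}\label{eq:Q}
Q_m^2\le2\eta^2\sum_iw_iF(x_i)+2\Theta\|\cR(Z)\|^2+\gamma^2m^{2/q}\|f\|_q^2,
\end{equation}
and $\sum_{|p|=m+1}\|\rho u_p\|^2=\sum_iw_iF'(x_i)$.

(a) Definition \ref{def:mc} gives $\E[1_\Omega\sum_iw_iF(x_i)]\le C\|F\|_1$, and likewise for $F'$. By \eqref{eq:mc1}, \eqref{eq:en1} and $\eta^2\ge1/N$,
\[
\E[1_\Omega Q_m^2]\le C\eta^2m^{2/q}\|f\|_q^2 .
\]
If $m\le\eta^{-2}$, the claim follows from \eqref{eq:st1}. Otherwise it follows from \eqref{eq:st2} and \eqref{eq:en2} at depth $\lceil\eta^{-2}\rceil$.

(b) Take $q=\infty$ and $m=\lceil\eta^{-2}\rceil$, and write $t=\|f\|_\infty$. Theorem \ref{thm:energy} gives
\[
\|F\|_1\le Ct^2,\quad\|F\|_\infty\le C\eta^{-2}t^2,\quad
\|F'\|_1\le C\eta^2t^2,\quad\|F'\|_\infty\le Ct^2 .
\]
Consequently $\|F\|_2\le Ct^2/\eta$, $\|F'\|_2\le C\eta t^2$, $\|Z\|_2\le Ct$ and $\|Z\|_\infty\le Ct/\eta$. Apply \eqref{eq:mc2} to $F$, $F'$, $Z$ and $\Phi\otimes\Phi$. Outside a subset of $\Omega$ of probability at most $4C_0e^{-N\eta^2}$, we obtain
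\[
\sum_iw_iF(x_i)\le Ct^2,\quad\sum_iw_iF'(x_i)\le C\eta^2t^2,\quad
\|\cR(Z)\|\le C\eta t,\quad\gamma\le C\eta .
\]
Now \eqref{eq:Q} and \eqref{eq:st2} give $\cE_\infty(f)\le C\eta t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spectral}]
The eigenfunction expansion of the heat kernel gives $G=\sum_ke^{-\lambda_k/2}\rho\varphi_k\otimes\rho\varphi_k$. On $\Omega_\delta$, each term with $k\le\kappa$ differs from the corresponding term of \eqref{eq:trunc} by at most $\delta/2+\delta(2+\delta)\le4\delta$ in operator norm. The remaining terms sum to $TET^*$, where $T=\rho H^{1/4}$ and $E$ projects onto the closed span of $\{\varphi_k\}_{k>\kappa}$. Since $T^*T=P+\cR(\Phi\otimes\Phi)$,
\[
\|TET^*\|=\|ET^*TE\|\le e^{-\lambda_{\kappa+1}/2}+\|\cR(\Phi\otimes\Phi)\| .
\]
By \eqref{eq:pin}, the last term is at most $C\delta$ outside an event of probability $2N^{-9}$. Apply Theorem \ref{thm:transfer}(b) with $\eta=C(\kappa+1)\delta+e^{-\lambda_{\kappa+1}/2}$, noting that $N\eta^2\ge9\log N$. If $\eta>1$, use \eqref{eq:st3} instead.
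\end{proof}

\section{The Proof of Theorem \ref{thm:main}}\label{app:main}

In this appendix constants depend on $X$ and $\psi$. We write $dy$ for the volume measure and $\mathbb H^s$ for the $\bL^2$ Sobolev space of order $s$.

\begin{lemma}\label{lem:kernels}
Fix $n\ge2$ and an integer $s\ge d+2$. Uniformly in $x\in X$ and $0<\epsilon\le1$, with $C$ depending also on $n$ and $s$,
\begin{gather}
\Big|\int K_{\epsilon,n}(x,y)u(y)\,dy-u(x)\Big|\le C\epsilon^n\|u\|_{C^{2n}},\label{eq:k1}\\
\Big|\int\Lambda_{\epsilon,n}(x,y)(u(x)-u(y))\,dy-\cL u(x)\Big|\le C\epsilon^n\|u\|_{C^{2n+2}},\label{eq:k2}\\
\int|K_{\epsilon,n}(x,y)|\,dy\le C,\qquad
\|K_{\epsilon,n}\|_{C^s(X\times X)}+\|\Lambda_{\epsilon,n}\|_{C^s(X\times X)}\le C\epsilon^{-s}.\label{eq:k3}
\end{gather}
\end{lemma}

\begin{proof}
By the Morse lemma with parameters and compactness, each $x$ has a chart $v\mapsto y_x(v)$ on a ball of fixed radius in $\mathbb R^d$, with derivatives bounded uniformly in $x$, such that $|y_x(v)-x|=|v|$. Outside this chart, $k_\epsilon(x,\cdot)$ is exponentially small in $1/\epsilon$. Inside it, $\int k_\epsilon(x,y)u(y)\,dy$ is a Euclidean Gaussian integral of $u\circ y_x$ times a smooth Jacobian. Taylor's formula and the vanishing of odd Gaussian moments give, for $\epsilon$ in any bounded range,
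\begin{equation}\label{eq:expand}
\int k_\epsilon(x,y)u(y)\,dy=\sum_{l<n}\epsilon^l\mathcal A_lu(x)+O(\epsilon^n\|u\|_{C^{2n}}),
\end{equation}
where the linear operators $\mathcal A_l$ do not depend on $\epsilon$. The first two are $\mathcal A_0u=u$ and $\mathcal A_1u=-\cL u+u\,\mathcal A_1\one$ \cite[Lemma 8]{CL}. Since $\sum_ac_a=1$ and $\sum_ac_aa^l=0$ for $1\le l<n$, \eqref{eq:k1} follows. Using \eqref{eq:expand} with $n+1$ terms, for both $u$ and $\one$, gives \eqref{eq:k2} in the same way. The first bound in \eqref{eq:k3} follows from \eqref{eq:expand} with $u=\one$. Finally, the derivatives of order at most $s$ of both kernels are $O(\epsilon^{-(s+d+2)/2})$, and $(s+d+2)/2\le s$.
\end{proof}

Write $\nu(u)=\frac1N\sum_ju(x_j)-\int u\psi\,dy$. Let $\xi(x)\in\mathbb H^{s_0}$ represent evaluation at $x$. By the Sobolev embedding, $\xi$ is bounded and continuous. Define
\[
\Omega=\{\|\nu(\xi)\|\le N^{-0.45}\}.
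\]
On $\Omega$ we have $|\nu(u)|\le CN^{-0.45}\|u\|_{C^{s_0}}$ for all smooth $u$ simultaneously. Changing one sample moves $\nu(\xi)$ by at most $C/N$. Hence \eqref{eq:pin} gives, for large $N$ and every $i$,
\begin{equation}\label{eq:bad}
\Prob(\Omega^c\mid x_i)\le2e^{-cN^{1/10}}.
\end{equation}
The next lemma is a version, uniform in the integrand, of the cancellation found in \cite{DP}.

\begin{lemma}\label{lem:weights}
For large $N$, the weights are of Monte Carlo type on $\Omega$. Moreover, on $\Omega$ we have $Vw_j=\omega_j(1+O(N^{-0.8}))$ and
\begin{equation}\label{eq:quad}
\Big|\sum_j\omega_ju(x_j)-\int u\,dy\Big|\le CN^{-0.8}\|u\|_{C^{s_1}}\qquad\text{for all smooth }u .
\end{equation}
\end{lemma}

\begin{proof}
We work on $\Omega$. Let $K$ denote both $K_{\epsilon_1,n_1}$ and its integral operator with respect to $dy$. Put $g(x)=\nu(K(x,\cdot))/\psi(x)$. By \eqref{eq:k3},
\[
\|g\|_{C^{s_0}}\le CN^{-0.45}\epsilon_1^{-2s_0}=CN^{-0.4}.
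\]
By \eqref{eq:k1}, $\widehat\psi=\psi(1+g+O(1/N))$. So for large $N$ we have $\widehat\psi>0$ and $1/\widehat\psi=(1-g+O(N^{-0.8}))/\psi$ uniformly.

Let $Z$ be Hilbert-valued and put $Y=Z/\psi$. The symmetry of $K$ gives $\int Zg\,dy=\nu(KY)$. Therefore
\begin{equation}\label{eq:ident}
\sum_j\omega_jZ(x_j)-\int Z\,dy=\nu(Y-KY)-\nu(gY)+O\Big(N^{-0.8}\cdot\frac1N\sum_j\|Y(x_j)\|\Big).
\end{equation}
If $Z=u$ is scalar and smooth, then the first term is $O(N^{-1}\|u\|_{C^{s_1}})$ by \eqref{eq:k1}, and the second is $O(N^{-0.85}\|u\|_{C^{s_0}})$. This proves \eqref{eq:quad}. Taking $u=\one$ gives the relation between $w_j$ and $\omega_j$, and hence $w_j\le C/N$.

For general $Z$, the vector $\nu(gY)$ is the operator $\nu(Y\otimes\xi)$ applied to $g\in\mathbb H^{s_0}$, and $\|g\|_{\mathbb H^{s_0}}\le C$. Thus \eqref{eq:ident} implies
\[
\|\cR(Z)\|\le C\Big(\|\nu(Y-KY)\|+\|\nu(Y\otimes\xi)\|+\big|\nu(\|Y(\cdot)\|)\big|+N^{-0.8}\|Z\|_2\Big).
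\]
By \eqref{eq:k3} and Schur's test, $K$ is bounded on $\bL^2$ and in the supremum norm, uniformly in $N$. So the functions $Y-KY$, $Y\otimes\xi$ and $\|Y(\cdot)\|$ have $\bL^2$ norm at most $C\|Z\|_2$ and supremum at most $C\|Z\|_\infty$. They are deterministic whenever $Z$ is. The variance formula for i.i.d.\ averages gives \eqref{eq:mc1}, and \eqref{eq:pin} with $\tau=N\eta^2$ gives \eqref{eq:mc2}.
\end{proof}

\begin{lemma}\label{lem:matrix}
For large $N$, we have $\|P_N-G\|\le CN^{-3/4}$ on $\Omega$.
\end{lemma}

\begin{proof}
Let $u$ be smooth. The function $y\mapsto\Lambda_{\epsilon_2,n_2}(x_i,y)(u(x_i)-u(y))$ has $C^{s_1}$ norm at most $CN^{1/40}\|u\|_{C^{s_1}}$. Applying \eqref{eq:quad} to it and using \eqref{eq:k2}, we obtain
\[
\|B\rho u-\rho\cL u\|\le CN^{-0.775}\|u\|_{C^a},\qquad a=2n_2+2 .
\]
Let $\{\varphi_k\}$ be an orthonormal eigenbasis of $\cL$. The function $t\mapsto e^{-|t|/2}$ is $1$-Lipschitz and $B$ is self-adjoint, so the spectral theorem gives
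\[
\|(e^{-|B|/2}-e^{-\lambda_k/2})\rho\varphi_k\|\le\|(B-\lambda_k)\rho\varphi_k\|\le CN^{-0.775}\|\varphi_k\|_{C^a}.
\]
The Sobolev embedding gives $\|\varphi_k\|_{C^a}\le C(1+\lambda_k)^{(a+d)/2}$, and Weyl's law gives $\sum_k(1+\lambda_k)^{-d}<\infty$. Expand $u$ in the eigenbasis and apply Cauchy--Schwarz. Since $a+2d=s_2$, we find
\begin{equation}\label{eq:smoothdata}
\|e^{-|B|/2}\rho u-\rho Pu\|\le CN^{-0.775}\|u\|_{\mathbb H^{s_2}}\le CN^{-0.775}\|u\|_{C^{s_2}}.
\end{equation}

Take $u=K_{\epsilon_3,n_3}(\cdot,x_j)$. Then $\|u\|_{C^{s_2}}\le CN^{1/40}$. Moreover, \eqref{eq:k1} applied to the smooth function $h_{1/2}(x,\cdot)$ gives $Pu(x)=V^{-1}h_{1/2}(x,x_j)+O(1/N)$ uniformly. By \eqref{eq:smoothdata} and Lemma \ref{lem:weights}, the $j$-th column of $\widehat G-G$ therefore has norm at most $Cw_jN^{-3/4}$. Since $\sum_jw_j|v_j|\le\|v\|$, it follows that $\|\widehat G-G\|\le CN^{-3/4}$.

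The matrix $G$ is self-adjoint and positive semidefinite, with nonnegative entries. By Lemma \ref{lem:weights}, its row sums are $1+O(N^{-0.8})$. Hence its spectrum lies in $[0,1+CN^{-0.8}]$, and
\[
\|G-\Pi-\Pi^\perp G\Pi^\perp\|\le2\|G\one-\one\|\le CN^{-0.8}.
\]
The self-adjoint matrix $\frac12\Pi^\perp(\widehat G+\widehat G^*)\Pi^\perp$ is within $CN^{-3/4}$ of $\Pi^\perp G\Pi^\perp$. Its spectrum is thus within $CN^{-3/4}$ of $[0,1]$, and applying $\chi$ changes it by at most $CN^{-3/4}$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $N$ below any fixed threshold, both claims follow from \eqref{eq:st3} and $\|\rho f\|^2\le\sum_if(x_i)^2$. For large $N$, Lemmas \ref{lem:weights} and \ref{lem:matrix} show that Theorem \ref{thm:transfer} applies on $\Omega$ with every $\eta\in[N^{-1/2},1]$. Part (b) with $\eta=\sqrt{\tau/N}$, together with \eqref{eq:bad}, gives the second claim. Part (a) with $\eta=N^{-1/2}$ bounds $\E[1_\Omega\cE_m(f)^2]$ as required. Finally, by \eqref{eq:st3} and \eqref{eq:bad},
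\[
\E[1_{\Omega^c}\cE_\infty(f)^2]\le C\,\E\Big[1_{\Omega^c}\Big(\sum_if(x_i)^2+\|f\|_2^2\Big)\Big]
\le CNe^{-cN^{1/10}}\|f\|_2^2\le\frac CN\|f\|_q^2 .\qedhere
\]
\end{proof}

\section{The Proof of Theorem \ref{thm:lower}}\label{app:lower}

We compare indicators of two finely dispersed random sets whose measures the samples cannot distinguish. Put
\[
\delta_0=\frac1{32M},\qquad\delta_1=\delta_0+\frac18\sqrt{\frac{\delta_0}N},\qquad
a_k(\delta)=2\delta(1-\delta)(1-2\delta)^{k-1}.
\]
Since $M\le N$, we have $\delta_1\le1/(16M)$. For $0\le\delta\le1/(16M)$ and $1\le k\le M$,
\[
a_k'(\delta)=2(1-2\delta)^k-4(k-1)\delta(1-\delta)(1-2\delta)^{k-2}\ge2-8k\delta\ge1 .
\]
Hence the Euclidean distance $\Delta$ between the vectors $\mathbf a_b=M^{1/q}(a_k(\delta_b))_{k=1}^M$, $b=0,1$, satisfies
\begin{equation}\label{eq:sep}
\Delta\ge M^{1/q}\sqrt M(\delta_1-\delta_0)=\frac{M^{1/q}}{8\sqrt{32N}}\ge\frac{M^{1/q}}{50\sqrt N}.
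\end{equation}

\emph{Step 1: The random signals.} Fix $\delta=\delta_b$. Partition $X$ into $L$ Borel cells of measure $1/L$, and let $A$ contain each cell independently with probability $\delta$. For each of the finitely many possible $A$, choose a smooth $g_A:X\to[0,1]$ that equals $1_A$ outside a set of measure at most $1/L$. This is possible by inner regularity and the smooth Urysohn lemma. Put $f_A=M^{1/q}g_A$. We let $L\to\infty$ with $N$ fixed.

Independence of the cells gives $\E\|P(1_A-\delta)\|_2^2\le\Theta^2/L$. So, in probability, $\mu(A)\to\delta$ and $\|P^n(1_A-\delta)\|_\infty\to0$ for each $n\ge2$. Since $|1_A-\delta|=\delta+(1-2\delta)1_A$, induction on $k\ge1$ shows that
\[
\big\|U[0^k]g_A-(1-2\delta)^{k-1}|1_A-\delta|\big\|_2\to0
\]
in probability. Applying $A_J$, we get $\|S_J[0^k]g_A-a_k(\delta)\|_\infty\to0$ in probability.

Call $A$ \emph{good} if $\|g_A\|_1\le1/M$ and every point of $\prod_{k=1}^MI_k(f_A)$ is within $\Delta/4$ of $\mathbf a_b$. The transform is positively homogeneous, so $A$ is good with probability tending to one. If $A$ is good, then $\|f_A\|_q\le1$.

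\emph{Step 2: The data.} With probability tending to one, the $x_i$ lie in distinct cells and $g_A(x_i)=1_A(x_i)$ for all $i$. The law of $(x_i,f_A(x_i))_i$, averaged over $A$, therefore converges in total variation to the law $\mathbb Q_b$ of $(x_i,M^{1/q}y_i)_i$. Here the $y_i$ are i.i.d.\ Bernoulli variables with mean $\delta_b$, independent of the $x_i$. The Kullback--Leibler divergence of $\mathbb Q_1$ from $\mathbb Q_0$ is at most
\[
\frac{N(\delta_1-\delta_0)^2}{\delta_0(1-\delta_0)}\le\frac1{32}.
\]
By Pinsker's inequality, their total variation distance is at most $1/8$.

\emph{Step 3: Testing.} The two events $E_b=\{\|\widehat a-\mathbf a_b\|\ge\Delta/2\}$ cover the data space. Hence $\mathbb Q_0(E_0)+\mathbb Q_1(E_1)\ge7/8$, and $\mathbb Q_b(E_b)\ge7/16$ for some $b$. For this $b$ and large $L$, the probability that $A$ is good and $E_b$ occurs exceeds $1/3$. So there is a fixed good $A$ such that $E_b$ has probability at least $1/3$ when the signal is $f=f_A$. On $E_b$, the distance from $\widehat a$ to $\prod_kI_k(f)$ is at least $\Delta/4$, and \eqref{eq:sep} completes the proof. \qed

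\end{document}
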